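# AN ELEMENTARY PROOF OF THE TILT STABILITY THEOREM FOR PROX-REGULAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a function on $\mathbb R^n$ that is prox-regular and subdifferentially continuous at a stationary point (for the subgradient $0$), Poliquin and Rockafellar characterized tilt stability in three ways, one of which is positive-definiteness of the generalized Hessian. A short proof of their entire theorem is given, using only the definitions, compactness, and basic properties of strongly convex functions. The main step is to minimize a linearization error over the graph of the subgradient mapping. This exhibits the limiting constant of uniform quadratic growth, when finite, as an eigenvalue of the generalized Hessian.

**Key words.** Tilt stability, prox-regularity, generalized Hessians, quadratic growth, variational convexity, monotone mappings.

**AMS subject classifications.** 49J52, 49J53; Secondary 90C31

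## 1. Introduction.

The second-order behavior of a $\mathcal C^2$ function near a stationary point is governed by the least eigenvalue of its Hessian. If that number is positive, the function grows quadratically away from each nearby tangent plane, and small linear perturbations move the minimizer at a bounded rate. Poliquin and Rockafellar [1] found a counterpart to this for a large class of nonsmooth functions, but its proofs have needed much more machinery. Can one still argue with a least eigenvalue? We show that one can, and that the resulting proof is elementary.

The property at issue is the following.

**DEFINITION 1.1.** *Let $f:\mathbb R^n\to\overline{\mathbb R}$ be finite at $\bar x$. Then $\bar x$ gives a tilt-stable local minimum of $f$ if, for some $\delta>0$, the mapping*
$$M(v)=\operatorname*{argmin}_{|x-\bar x|\le\delta}\{f(x)-\langle v,x\rangle\}$$
*is single-valued and lipschitzian near $v=0$ and has $M(0)=\bar x$.*

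Our terminology agrees with [1]. A vector $v$ is a *proximal subgradient* of $f$ at a point $x$ where $f$ is finite if, for some $r\ge0$,
$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac r2|y-x|^2 \tag{1.1}$$
for all $y$ near $x$. The set $\partial f(x)$ consists of the limits of proximal subgradients at points $x_k\to x$ with $f(x_k)\to f(x)$. Likewise, $\zeta$ is a *proximal normal* to a set $C$ at $p\in C$ if $\langle\zeta,p'-p\rangle\le O(|p'-p|^2)$ for $p'\in C$ near $p$. The cone $N_C(p)$ consists of the limits of proximal normals at points of $C$ tending to $p$.

Let $0\in\partial f(\bar x)$. The function $f$ is *prox-regular* at $\bar x$ for $0$ if its epigraph is closed relative to a neighborhood of $(\bar x,f(\bar x))$ and there are $r>0$ and $\epsilon>0$ such that (1.1) holds whenever $v\in\partial f(x)$ and the numbers $|x-\bar x|$, $|y-\bar x|$, $|v|$, $|f(x)-f(\bar x)|$ are below $\epsilon$. It is *subdifferentially continuous* there if $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,0)$ in $\operatorname{gph}\partial f$. Both notions come from [2]. Mordukhovich's *generalized Hessian* [3] is defined by
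$$z\in\partial^2f(\bar x\,|\,0)(w)\iff(z,-w)\in N_{\operatorname{gph}\partial f}(\bar x,0).$$
We call $\lambda\in\mathbb R$ an *eigenvalue* of it if $\lambda w\in\partial^2f(\bar x\,|\,0)(w)$ for some $w\ne0$.

Here is the result to be proved, which is [1, Theorem 1.3].

**THEOREM 1.2.** *Let $f:\mathbb R^n\to\overline{\mathbb R}$ be prox-regular and subdifferentially continuous at $\bar x$ for the subgradient $0\in\partial f(\bar x)$. Then (a)–(d) are equivalent.*

*(a) The function $f$ has a tilt-stable local minimum at $\bar x$.*

*(b) One has $\langle z,w\rangle>0$ for all $w\neq0$ and $z\in\partial^2f(\bar x\,|\,0)(w)$.*

*(c) For some neighborhood $X\times V$ of $(\bar x,0)$, the mapping $T$ with graph $\operatorname{gph}\partial f\cap[X\times V]$ is strongly monotone, and is maximal monotone locally around $(\bar x,0)$.*

*(d) For some neighborhood $X\times V$ of $(\bar x,0)$ and some proper, lsc, strongly convex function $h$ on $\mathbb R^n$ that is finite on $X$, one has $h(\bar x)=f(\bar x)$, $0\in\partial h(\bar x)$ and $\operatorname{gph}\partial h\cap[X\times V]=\operatorname{gph}\partial f\cap[X\times V]$.*

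*When they hold, $\delta$ can be chosen so that, for every $v$ near $0$, $M(v)$ is the only point $x$ with $v\in\partial f(x)$ and $|x-\bar x|\le\delta$.*

In (c), strong monotonicity means that, for some $s>0$,
$$\langle v'-v,x'-x\rangle\ge s|x'-x|^2 \tag{1.2}$$
for all pairs $(x,v)$ and $(x',v')$ in the graph; monotonicity is the case $s=0$. Local maximality means that, for some neighborhood $X_0\times V_0$ of $(\bar x,0)$, no monotone extension of $\operatorname{gph}T\cap[X_0\times V_0]$ adds a point of $X_0\times V_0$.

The hard implication is from (b) to (a). In [1] it rests on the almost-everywhere differentiability of $\operatorname{gph}\partial f$ as a lipschitzian manifold, together with proto-derivatives, second-order epi-derivatives and Moreau envelopes. Later, Drusvyatskiy and Lewis [4] and Mordukhovich and Nghia [5] tied tilt stability to uniform quadratic growth and strong metric regularity.

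The simplest earlier proof of (a)$\Leftrightarrow$(b) known to us is that of Drusvyatskiy, Mordukhovich and Nghia [6]. It needs the coderivative criterion for metric regularity, and also theorems converting metric regularity into growth, which are proved there by Ekeland's principle and an iterative improvement of constants. Chieu, Hien and Nghia [7] take a similar route with graphical derivatives. Gfrerer [8] removes subdifferential continuity by modifying the Hessian and drawing on the theory of variational convexity; see also [9].

We pass directly from the Hessian to growth, with no use of metric regularity or of the other tools just listed. The idea is visible already for $f\in\mathcal C^2$. With $y$ and $\mu$ fixed, the function
$$x\mapsto f(y)-f(x)-\langle\nabla f(x),y-x\rangle-\tfrac\mu2|y-x|^2$$
has gradient $\nabla^2f(x)w-\mu w$, where $w=x-y$. Any local minimizer $x\ne y$ therefore yields an eigenvector. Section 2 carries this out on $\operatorname{gph}\partial f$ in the nonsmooth case. We have not found that argument in the literature. The other steps are short versions of known ideas, credited where they occur. Section 3 proves Theorem 1.2, and Section 4 records a quantitative by-product.

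## 2. An Eigenvalue of the Generalized Hessian.

The hypothesis of Theorem 1.2 is in force from now on, and we translate so that $\bar x=0$ and $f(0)=0$.

Take $r$ and $\epsilon$ from the definition of prox-regularity. Choose $c\in(0,\epsilon)$ such that $\operatorname{epi}f$ is closed relative to $\{|x|<c\}\times[-2c,2c]$. Let $U$ be an open ball around $0$ of radius less than $c$, and put
$$G=\operatorname{gph}\partial f\cap[U\times U].$$
For $U$ small enough we have $f\ge-c$ on $U$, by (1.1) at $(0,0)$, and $|f(x)|\le c$ for $(x,v)\in G$, by subdifferential continuity. Consequently,
$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac r2|y-x|^2\quad\text{for }(x,v)\in G,\ y\in U, \tag{2.1}$$
$$f(x)\le\liminf_k f(x_k)\quad\text{when }x_k\to x\text{ in }U\text{ with }f(x_k)\le2c. \tag{2.2}$$
Define
$$\mu=\liminf_{\substack{(x,v)\to(0,0)\text{ in }G\\ y\to0,\ y\ne x}}\ \frac{f(y)-f(x)-\langle v,y-x\rangle}{\frac12|y-x|^2}. \tag{2.3}$$
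By (2.1), $\mu\in[-r,\infty]$. This number is the modulus of convexity studied by Rockafellar [10] and Gfrerer [8], but we need only the formula (2.3).

**THEOREM 2.1.** *Under the hypothesis of Theorem 1.2, if $\mu<\infty$ then $\mu$ is an eigenvalue of $\partial^2f(0\,|\,0)$.*

The proof requires one known observation; cf. [2, Proposition 2.3] and [8, Lemma 3.4].

**PROPOSITION 2.2.** *The set $G$ is closed relative to $U\times U$, and $(x,v)\mapsto f(x)$ is continuous on $G$.*

*Proof.* Let $(x_k,v_k)\in G$ converge to $(x,v)\in U\times U$. Then $f(x)\le\liminf f(x_k)$ by (2.2), while (2.1) at $(x_k,v_k)$ with $y=x$ gives $f(x)\ge\limsup f(x_k)$. Hence $f(x_k)\to f(x)$. Passing to the limit in (2.1) now shows that $v$ is a proximal subgradient at $x$. □

*Proof of Theorem 2.1.* Choose $p_k=(x_k,v_k)\to(0,0)$ in $G$ and $y_k\to0$, with $t_k=|y_k-x_k|>0$, along which the quotient in (2.3) tends to $\mu$. Put
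$$\psi_k(x,v)=f(y_k)-f(x)-\langle v,y_k-x\rangle-\tfrac\mu2|y_k-x|^2,\qquad K_k=\{p\in G:\ |p-p_k|\le t_k/2\}.$$
For large $k$, Proposition 2.2 makes $K_k$ compact and $\psi_k$ finite and continuous on it. Moreover,
$$t_k/2\le|y_k-x|\le3t_k/2\quad\text{for }(x,v)\in K_k. \tag{2.4}$$
The choice of the sequence gives $\psi_k(p_k)=o(t_k^2)$. Since $K_k$ shrinks to $(0,0)$, (2.3) and (2.4) give $\min_{K_k}\psi_k\ge-o(t_k^2)$. So there are positive numbers $\epsilon_k\to0$ with
$$\psi_k(p_k)-\min_{K_k}\psi_k<\epsilon_k(t_k/2)^2 .$$
Let $\hat p_k=(\hat x_k,\hat v_k)$ minimize $\psi_k(p)+\epsilon_k|p-p_k|^2$ over $K_k$. (This penalty is the familiar device of smooth variational principles [11].) Comparison with $p=p_k$ shows that $|\hat p_k-p_k|<t_k/2$. Thus $K_k$ contains all points of $\operatorname{gph}\partial f$ near $\hat p_k$.

Set $w_k=\hat x_k-y_k$. For $p=(x,v)\in K_k$, write $p-\hat p_k=(\xi,\eta)$. Direct expansion gives
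$$\psi_k(p)-\psi_k(\hat p_k)=-\big[f(x)-f(\hat x_k)-\langle\hat v_k,\xi\rangle\big]+\langle\eta,w_k+\xi\rangle-\mu\langle w_k,\xi\rangle-\tfrac\mu2|\xi|^2 .$$
The bracket is at least $-\frac r2|\xi|^2$ by (2.1), so
$$\psi_k(p)-\psi_k(\hat p_k)\le-\big\langle(\mu w_k,-w_k),\,p-\hat p_k\big\rangle+O(|p-\hat p_k|^2).$$
On the other hand, the minimality of $\hat p_k$ says that
$$\psi_k(p)-\psi_k(\hat p_k)\ge-2\epsilon_k\langle\hat p_k-p_k,\,p-\hat p_k\rangle-\epsilon_k|p-\hat p_k|^2 .$$
Together these inequalities show that
$$\zeta_k=(\mu w_k,-w_k)-2\epsilon_k(\hat p_k-p_k)$$
is a proximal normal to $\operatorname{gph}\partial f$ at $\hat p_k$.

By (2.4), $|w_k|\ge t_k/2>|\hat p_k-p_k|$. Hence a subsequence of $\zeta_k/|w_k|$ converges to $(\mu w,-w)$ for some unit vector $w$. Since $\hat p_k\to(0,0)$, this limit belongs to $N_{\operatorname{gph}\partial f}(0,0)$. □

## 3. Proof of the Main Result.

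We keep the notation of Section 2. From convex analysis [12] we use the following standard facts about a proper, lsc, strongly convex function $h$: it attains its minimum, $\partial h$ is its subdifferential in the convex sense and is strongly monotone, and $(\partial h)^{-1}$ is single-valued and lipschitzian on $\mathbb R^n$.

For any function $g$ finite at $y$ and any $\lambda\ge0$, expanding the square shows that
$$y\text{ locally minimizes }g-\langle u,\cdot\rangle+\tfrac\lambda2|\cdot-x|^2\quad\Longrightarrow\quad u-\lambda(y-x)\in\partial g(y). \tag{3.1}$$
Points of $\operatorname{gph}\partial f$ can thus be produced by the usual proximal step.

**LEMMA 3.1.** *Let $(x,v)\in G$, $\lambda\ge0$ and $\sigma>0$, and suppose that*
$$f(y)\ge f(x)+\langle v,y-x\rangle+\tfrac{\sigma-\lambda}2|y-x|^2\quad\text{for all }y\text{ near }x.$$
*Then for every sufficiently small $q\in\mathbb R^n$ there exists $(x',v')\in\operatorname{gph}\partial f$ with*
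$$(v'-v)+\lambda(x'-x)=q,\qquad|x'-x|\le2|q|/\sigma .$$

*Proof.* Let $B\subset U$ be a closed ball around $x$ on which the assumed inequality holds. On $B$,
$$\varphi(y):=f(y)-f(x)-\langle v+q,y-x\rangle+\tfrac\lambda2|y-x|^2\ \ge\ \tfrac\sigma2|y-x|^2-|q||y-x|,$$
and $\varphi(x)=0$. Any $y\in B$ with $\varphi(y)\le0$ has $|y-x|\le2|q|/\sigma$. For small $q$ it is therefore interior to $B$ and satisfies $f(y)\le f(x)+|v+q||y-x|\le2c$. By (2.2), $\varphi$ attains its minimum over $B$ at such a point $x'$. Apply (3.1). □

*Proof that (a) implies (d).* Let $B$ be the ball in Definition 1.1. Choose $\rho>0$ such that, for $|v|\le2\rho$, the mapping $M$ is single-valued, has Lipschitz constant $\kappa$, and takes values in $\operatorname{int}B$. For these $v$ we have $0\le f(M(v))\le\langle v,M(v)\rangle$, and $v\in\partial f(M(v))$ by (3.1). Fix $\sigma>0$ with $2\sigma\delta\le\rho$ and $2\sigma\kappa\le1$.

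Let $|v|\le\rho$, $x=M(v)$ and $y\in B$. Put $u=v+\sigma(y-x)$ and $x'=M(u)$. Then $|u|\le2\rho$ and $|x'-x|\le\frac12|y-x|$. Minimality gives
$$f(y)\ge f(x')+\langle u,y-x'\rangle,\qquad f(x')\ge f(x)+\langle v,x'-x\rangle,$$
and on adding these we get
$$f(y)-f(x)-\langle v,y-x\rangle\ge\sigma\langle y-x,y-x'\rangle\ge\tfrac\sigma2|y-x|^2. \tag{3.2}$$
(This is the duality between lipschitzian gradients and strong convexity, written without conjugates.) Following a construction of Rockafellar [13], define
$$h(y)=\sup_{|v|\le\rho}\Big\{f(M(v))+\langle v,y-M(v)\rangle+\tfrac\sigma2|y-M(v)|^2\Big\}.$$
The function $h-\frac\sigma2|\cdot|^2$ is a supremum of affine functions with bounded coefficients, so $h$ is finite, continuous and strongly convex on $\mathbb R^n$. By (3.2), $h\le f$ on $B$. The term indexed by $v$ therefore touches $h$ from below at $M(v)$, which yields $h(M(v))=f(M(v))$ and $v\in\partial h(M(v))$. In particular, $h(0)=0$ and $0\in\partial h(0)$. Since $(\partial h)^{-1}$ is single-valued, we also obtain
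$$v\in\partial h(x),\ |v|\le\rho\quad\Longrightarrow\quad x=M(v)\quad\Longrightarrow\quad v\in\partial f(x). \tag{3.3}$$

For the opposite inclusion we use the idea behind [1, Lemma 3.1]. Given $(x,v)\in G$, let $y$ minimize $h-\langle v,\cdot\rangle+r|\cdot-x|^2$, so that $u=v-2r(y-x)\in\partial h(y)$. The monotonicity of $\partial h$ gives $\langle u,y\rangle\ge0$, whence
$$|u|^2+4r^2|y|^2\le|u+2ry|^2=|v+2rx|^2 .$$
If $(x,v)$ is close enough to $(0,0)$, it follows from this and (3.3) that $(y,u)\in G$. Adding the instances of (2.1) at $(x,v)$ and $(y,u)$, we find
$$-r|y-x|^2\le\langle u-v,y-x\rangle=-2r|y-x|^2 .$$
Thus $(x,v)=(y,u)\in\operatorname{gph}\partial h$, and the two graphs agree near $(0,0)$.

*Proof that (d) implies (c).* The mapping $T$ inherits strong monotonicity from $\partial h$. For maximality we use Minty's argument [14]. The mapping $S=(\partial h)^{-1}$ is continuous with $S(0)=0$, so there is an open neighborhood $V_0\subset V$ of $0$ with $S(V_0)\subset X$. Then
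$$\operatorname{gph}T\cap[X\times V_0]=\{(S(u),u):u\in V_0\}.$$
Suppose $(x,v)\in X\times V_0$ lies in a monotone extension of this set. Taking $u=v+\tau(x-S(v))$ with $\tau>0$ small, we get $\langle S(u)-x,\,x-S(v)\rangle\ge0$. As $\tau\downarrow0$, this forces $x=S(v)$.

*Proof that (c) implies (b).* We show, for any real $s$, that if (1.2) holds for all pairs in $G\cap W$, where $W$ is an open neighborhood of $(0,0)$, then
$$\langle z,w\rangle\ge s|w|^2\quad\text{whenever }z\in\partial^2f(0\,|\,0)(w). \tag{3.4}$$
This is a local, quantitative form of [1, Theorem 2.1]. Because the inequality survives limits, it suffices to prove it when $(z,-w)$ is a proximal normal to $\operatorname{gph}\partial f$ at some $(x,v)\in G\cap W$.

Fix $\lambda>r$ with $\lambda+s\ge0$. By (2.1), Lemma 3.1 applies with $\sigma=\lambda-r$. We use it with $q=\tau[z-(\lambda+2s)w]$ for small $\tau>0$. The quotients $(x'-x,v'-v)/\tau$ are bounded as $\tau\downarrow0$, and any cluster point $(a,b)$ satisfies
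$$z-b=\lambda(w+a)+2sw,\qquad\langle a,b\rangle\ge s|a|^2,\qquad\langle z,a\rangle\le\langle w,b\rangle .$$
These relations come respectively from the lemma, from (1.2), and from normality. Therefore
$$\begin{aligned}\langle z,w\rangle&=\langle z-b,w+a\rangle+\langle a,b\rangle+\big[\langle w,b\rangle-\langle z,a\rangle\big]\\ &\ge\lambda|w+a|^2+2s\langle w,w+a\rangle+s|a|^2\\&=(\lambda+s)|w+a|^2+s|w|^2\ \ge\ s|w|^2 .\end{aligned}$$
Under (c) we can take $s>0$, and (b) follows.

*Proof that (b) implies (a).* Under (b) every eigenvalue is positive, so $\mu\in(0,\infty]$ by Theorem 2.1. Fix $\sigma\in(0,\mu)$. By (2.3) there is a closed ball $B\subset U$ around $0$, of radius $\delta$ say, such that
$$f(y)\ge f(x)+\langle v,y-x\rangle+\tfrac\sigma2|y-x|^2\quad\text{for }x,y,v\in B\text{ with }v\in\partial f(x). \tag{3.5}$$
Lemma 3.1, applied at $(0,0)$ with $\lambda=0$, provides for each small $v$ a point $x\in B$ with $v\in\partial f(x)$. By (3.5), any such $x$ is the unique minimizer of $f-\langle v,\cdot\rangle$ on $B$. Hence $M(v)$ is single-valued and is the only point of $B\cap(\partial f)^{-1}(v)$. In particular, $M(0)=0$. Adding two instances of (3.5) gives
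$$\sigma|M(v')-M(v)|^2\le\langle v'-v,\,M(v')-M(v)\rangle,$$
so $M$ has Lipschitz constant $1/\sigma$ near $0$. This proves (a), along with the last assertion of the theorem. □

**Remark 3.2.** The last assertion does not depend on which admissible radius is used to define $M$. If two radii both satisfy Definition 1.1, then for small $v$ the minimizer over the larger ball lies in the smaller one, so the two mappings agree near $0$.

## 4. Application to the Modulus of Convexity.

No constants were lost in Theorem 2.1 or in (3.4), so the proof also evaluates $\mu$. Formulas for this modulus, and for the modulus of tilt stability, are known from [5], [8] and [10]. The representations by symmetric matrices in [8] likewise carry spectral information. Here the formula takes only a few more lines.

**THEOREM 4.1.** *Under the hypothesis of Theorem 1.2, the number $\mu$ in (2.3) satisfies*
$$\mu=\inf\big\{\langle z,w\rangle:\ z\in\partial^2f(\bar x\,|\,0)(w),\ |w|=1\big\},$$
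*with $\inf\emptyset=\infty$. When finite, it is the least eigenvalue of $\partial^2f(\bar x\,|\,0)$. Consequently, $\bar x$ gives a tilt-stable local minimum if and only if $\partial^2f(\bar x\,|\,0)$ has no eigenvalue $\le0$.*

*Proof.* For any real $s<\mu$, inequality (3.5) holds on a small ball with $s$ in place of $\sigma$. Adding two instances gives (1.2) near $(0,0)$, and hence (3.4). Thus the infimum is at least $\mu$, and so is every eigenvalue. If $\mu$ is finite, Theorem 2.1 shows that the infimum is attained at an eigenvector with eigenvalue $\mu$. It follows that (b) and the absence of eigenvalues $\le0$ are each equivalent to $\mu>0$. □

## REFERENCES

[1] R. A. Poliquin and R. T. Rockafellar, *Tilt stability of a local minimum*, SIAM J. Optim., 8 (1998), pp. 287–299.

[2] R. A. Poliquin and R. T. Rockafellar, *Prox-regular functions in variational analysis*, Trans. Amer. Math. Soc., 348 (1996), pp. 1805–1838.

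[3] B. S. Mordukhovich, *Sensitivity analysis in nonsmooth optimization*, in Theoretical Aspects of Industrial Design, D. A. Field and V. Komkov, eds., SIAM, Philadelphia, 1992, pp. 32–46.

[4] D. Drusvyatskiy and A. S. Lewis, *Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential*, SIAM J. Optim., 23 (2013), pp. 256–267.

[5] B. S. Mordukhovich and T. T. A. Nghia, *Second-order characterizations of tilt stability with applications to nonlinear programming*, Math. Program., 149 (2015), pp. 83–104.

[6] D. Drusvyatskiy, B. S. Mordukhovich and T. T. A. Nghia, *Second-order growth, tilt stability, and metric regularity of the subdifferential*, J. Convex Anal., 21 (2014), pp. 1165–1192.

[7] N. H. Chieu, L. V. Hien and T. T. A. Nghia, *Characterization of tilt stability via subgradient graphical derivative with applications to nonlinear programming*, SIAM J. Optim., 28 (2018), pp. 2246–2273.

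[8] H. Gfrerer, *On second-order variational analysis of variational convexity of prox-regular functions*, arXiv:2408.13795, 2024.

[9] M. Benko and R. T. Rockafellar, *Variational sufficiency and solution stability in optimization*, arXiv:2602.18796, 2026.

[10] R. T. Rockafellar, *Derivative tests for prox-regularity and the modulus of convexity*, J. Convex Anal., 33 (2026), pp. 243–266.

[11] J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc., 303 (1987), pp. 517–527.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[13] R. T. Rockafellar, *Variational convexity and the local monotonicity of subgradient mappings*, Vietnam J. Math., 47 (2019), pp. 547–561.

[14] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.
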